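# A Non-Chaotic Watermark Generator with Nearly Optimal Worst-Case Delay for Replay Attack Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark exposes a replay attack only once it differs from its own recorded past. Chaotic systems have been proposed as watermark generators for this reason. This paper asks how soon an autonomous generator can be guaranteed to produce such a difference, for every seed in a compact trapping region and every replay lag up to $T$. We first show that, for every $\mathcal C^2$ generator, the worst-case time exceeds any constant multiple of $\log T$ for large $T$. In an incrementally stable loop with nonzero noise bounds, this limit binds every detector that has no false alarms. We then construct, for each $\delta>0$, a real-analytic generator that achieves $O(\log^{1+\delta}T)$ for all lags of at least one detector window. It has a six-dimensional attractor and no positive Lyapunov exponent, and it tolerates implementation errors that are polynomially small in $T$. If the incremental lower gain of the observer dominates the noise and transient terms, the innovation-based detector attains the same delay for all sufficiently long lags. The optimal power of $\log T$ is therefore one, and the rate $O(\log T)$ is unattainable.

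**Index Terms.** Cyber-physical systems, replay attack detection, watermark generators, incremental gains, recurrence.

## I. Introduction

Cyber-physical systems exchange measurements over networks on which an adversary may record data and resend them later. Such replay attacks need no plant model, and an innovation-based detector can miss them. The usual remedy is to add a watermark to the control input [1], [2].

Chen, Cecilia, Wang, Astolfi and Liu [3] recently carried this approach over to nonlinear plants. Using an incremental lower gain, they bound the monitoring signal from below in terms of $\int\|\xi(s)-\xi(s-T)\|^2ds$, where $\xi$ is the watermark and $T$ is the replay lag. To make this integral large, they suggest drawing $\xi$ from a chaotic system on a compact set, appealing to non-periodicity and positive Lyapunov exponents. However, the adversary chooses both the lag and the moment of recording. A deterministic guarantee must therefore cover every state of the generator and every lag.

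For a single, specially selected signal, the corresponding question is well understood. Beck [4] showed that there are binary sequences in which equal blocks lie exponentially far apart. Schroeder and Weil [5], [6] constructed individual orbits of this kind in shifts and geodesic flows, and bounded the attainable rate by the entropy. These results correspond to a delay of order $\log T$, but say nothing about neighbouring seeds.

For all seeds at once, the known obstruction is Katok's closing lemma [7], [8]. It yields periodic orbits when an ergodic measure has no zero Lyapunov exponent apart from the flow direction. It does not apply when there are further zero exponents. To our knowledge, the best delay that a smooth generator can guarantee for all seeds has not been studied.

This paper determines that delay up to an arbitrarily small power of $\log T$. The contributions are the following.

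- Every $\mathcal C^2$ generator with a compact trapping region has superlogarithmic worst-case exposure time (Theorem 1). No hyperbolicity is assumed and the dimension is arbitrary.
- For every $\delta>0$, a non-chaotic analytic generator has exposure time $O(\log^{1+\delta}T)$ (Theorem 2). This holds at any prescribed mismatch level below the mean level of the Bernoulli watermark in [3].
- Both bounds are transferred to the detection delay of the nonlinear loop in [3], under incremental stability and, for the upper bound, a gain condition (Corollaries 1 and 2).

The generator is a skew product over a horocycle flow. Dolgopyat, Dong, Kanigowski and Nándori [9] used skew products of this type to obtain central limit theorems at zero entropy. We use a different driving function and add a drift in the fibre, which converts tiny timing offsets into visible ones.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The letters $c$ and $K$ denote positive constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on the seed, the lag or the length of the time interval.

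## II. Preliminaries

### A. Incremental Properties

A system with state $x$ and input $u$ is *incrementally input-to-state stable* ($\delta$ISS) [10] if, for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$, any two solutions satisfy
$$\|x_1(t)-x_2(t)\|\le\beta(\|x_1(0)-x_2(0)\|,t)+\alpha\Big(\sup_{[0,t]}\|u_1-u_2\|\Big).$$
Following [3], it has an *incremental lower gain* $\gamma^->0$ from $u$ to an output $y$ if, for some $\alpha^-\in\mathcal K$ and all $t\geq0$,
$$\int_0^t\|y_1-y_2\|^2\ge\gamma^-\int_0^t\|u_1-u_2\|^2-\alpha^-(\|x_1(0)-x_2(0)\|).$$

### B. Horocycle Integrals

Let $\Gamma\subset PSL_2(\mathbb R)$ be the fundamental group of a closed hyperbolic surface. Then $M=\Gamma\backslash PSL_2(\mathbb R)$ is a closed three-dimensional manifold. Put
$$\mathsf n_t=\begin{bmatrix}1&t\\0&1\end{bmatrix},\quad \mathsf a_t=\begin{bmatrix}e^{t/2}&0\\0&e^{-t/2}\end{bmatrix},\quad \bar{\mathsf n}_t=\begin{bmatrix}1&0\\t&1\end{bmatrix}.$$
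Let $U,X,V$ be the vector fields on $M$ that generate right multiplication by these three families. We use three classical facts.

- (F1) Every orbit of the horocycle flow $p\mapsto p\,\mathsf n_t$ is dense in $M$ [11].
- (F2) There is $c>0$ such that every non-identity element of $\Gamma$ has $|\mathrm{trace}|\ge2+c$ [12].
- (F3) The surface can be chosen to have an arbitrarily small positive Laplace eigenvalue [12, Ch. 8].

Write such an eigenvalue as $\rho(1-\rho)$ with $\rho\in(\frac12,1)$. By (F3), $\rho$ can be taken arbitrarily close to $1$. Let $\chi$ be a real eigenfunction, lifted to $M$, and define
$$\phi=(X-\rho)\chi,\qquad\psi=-V\chi,\qquad I_p(t)=\int_0^t\phi(p\,\mathsf n_u)\,du.$$
The functions $\phi$ and $\psi$ are analytic. On lifted functions, the Laplacian equals the Casimir operator $X^2-X+UV$. Hence $(X^2-X+UV)\chi=-\rho(1-\rho)\chi$, which gives
$$(X-1)\phi=-\rho\phi+U\psi.\tag{1}$$

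**Lemma 1.** *There are $c,K,H_0>0$ such that, for every $p\in M$:*

*(a) $|I_p(t)-I_p(t')|\le K(|t-t'|^\rho+1)$ for all $t,t'$;*

*(b) every interval of length $H\ge H_0$ contains times $t_1<t_2<t_3$ with*
$$I_p(t_2)\le\min\{I_p(t_1),I_p(t_3)\}-cH^\rho.$$

The growth rate $t^\rho$ and the underlying self-similarity are known [13]–[15]. Appendix A gives a direct proof of the form needed here, using the differential-equation method of Ratner [16] (see also [17]).

## III. Problem Formulation

### A. System Description

As in [3], the plant is
$$\dot x=f(x)+Bu+\omega,\qquad y=Cx+Du+\nu,\tag{2}$$
with $f\in\mathcal C^1$. The admissible noises are the measurable signals with $\|\omega\|_\infty\le\bar\omega$ and $\|\nu\|_\infty\le\bar\nu$, where $\bar\omega,\bar\nu>0$. The observer and controller are
$$\dot{\hat x}=f(\hat x)+Bu+L(y-\hat y),\quad\hat y=C\hat x+Du,\quad u=\kappa(\hat x)+G\xi,\tag{3}$$
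where $\kappa$ is Lipschitz and $\xi$ is the watermark. For a window $\sigma>0$, the innovation-based detector compares
$$g(t)=\frac1\sigma\int_{t-\sigma}^t\|y-\hat y\|^2ds\tag{4}$$
with a threshold. In (3) and (4), $y$ denotes the received measurement.

**Assumption 1.** $f(0)=0$ and $\kappa(0)=0$. The nominal loop $\dot x=f(x)+B(\kappa(x)+G\xi)$ is $\delta$ISS with input $\xi$, and (3) is $\delta$ISS with input $(y,\xi)$.

Incremental stability of (3) is the situation in which [3, Prop. 3] shows that the detector may fail without a watermark.

### B. Watermark Generator and Replay Attack

**Definition 1.** A *generator* is a system
$$\dot\theta=F(\theta),\qquad\xi=\Lambda\theta,\tag{5}$$
together with a nonempty compact set $\Theta\subset\mathbb R^N$ of *seeds*, such that:

- $F$ is $\mathcal C^2$ on a neighbourhood of $\Theta$;
- the flow $\Phi_t$ maps $\Theta$ into its interior for all $t>0$;
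- $\|\Lambda\theta\|\le1$ on $\Theta$.

Its *attractor* is $\mathcal A=\bigcap_{t\ge0}\Phi_t(\Theta)$.

This is the generator form of [3], with the compact set taken to be a trapping region.

The adversary picks $t_0\ge0$ and a lag $T\ge\sigma$. It records $y$ on $[t_0,t_0+T)$ and transmits $y^a(t)=y(t-T)$ on $[t_0+T,t_0+2T)$, while acting freely on the plant. Define the watermark mismatch
$$E(t,T)=\frac1\sigma\int_t^{t+\sigma}\|\xi(s+T)-\xi(s)\|^2ds.$$
For the Bernoulli watermark of [3], the mean of $E$ equals $2$ once $T$ exceeds the hold time.

**Definition 2.** The *exposure time* at level $\ell>0$ is
$$\tau_\ell(T)=\sup_{\theta(0)\in\Theta}\ \sup_{T'\in[\sigma,T]}\ \inf\{t+\sigma:\ t\ge0,\ E(t,T')\ge\ell\}.$$

Since $\Theta$ is forward invariant, the supremum over seeds also covers every recording time $t_0$. We consider two problems.

- **P1)** Can some generator guarantee $\tau_\ell(T)=O(\log T)$, as exponential divergence of trajectories suggests?
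- **P2)** If not, how closely can this rate be approached, and is chaos needed?

## IV. A Limit on All Watermark Generators

The following theorem answers P1) in the negative.

**Theorem 1.** *Consider any generator and any sufficiently small $\eta>0$. For every sufficiently large integer $S$, there are a seed $\theta_0\in\mathcal A$ and a lag $T\in[S,e^{3N\eta S}]$ such that*
$$\|\Phi_{t+T}(\theta_0)-\Phi_t(\theta_0)\|\le Ke^{-\eta S},\qquad t\in[0,S],\tag{6}$$
*with $K$ independent of $S$. Consequently, for all $\ell,\sigma>0$,*
$$\lim_{T\to\infty}\frac{\tau_\ell(T)}{\log T}=\infty.$$

The proof is in Appendix B. Recurrence supplies a return whose error is polynomially small in the lag. The part of this error that would grow exponentially can be cancelled by moving the seed slightly, and the remaining part grows subexponentially. Thus positive Lyapunov exponents do not help against the worst seed.

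The limit is not specific to (4). Call a detector *sound* if it decides causally from the seed, the initial states and the received measurements, and never raises an alarm in an attack-free run with admissible noise.

**Corollary 1.** *Let Assumption 1 hold. Fix a generator, initial states $x(0)=\hat x(0)$ and a constant $K_0>0$. For every sufficiently large $T_*$, there are a seed and a replay attack on the noise-free loop, with lag $T\in[K_0\log T_*,T_*]$, such that every sound detector stays silent during the first $K_0\log T_*$ time units of the replay.*

The proof is in Appendix C.

*Remark 1.* Suppose the actual seed has a forward orbit that is dense in $\mathcal A$. This orbit passes arbitrarily close to $\theta_0$, so (6), with $2K$ in place of $K$, holds from some recording time onward. That time may be very late. Theorem 1 concerns guarantees, and does not rule out good performance with high probability over a fixed operating horizon.

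## V. Design of the Watermark Generator

### A. Generator Dynamics

Give $\mathbb R^3$ the group law
$$(b,b^*,s)(b_1,b_1^*,s_1)=(b+e^sb_1,\ b^*+e^{-s}b_1^*,\ s+s_1).$$
Write $\mathbb Z^2$ in the expanding and contracting eigen-coordinates $(b,b^*)$ of $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Together with $(0,0,\log\frac{3+\sqrt5}2)$, it generates a discrete cocompact subgroup. Let $Y$ be the quotient by left multiplication with this subgroup.

The vector fields $\partial_s$ and $e^s\partial_b$ are left invariant. Therefore
$$\dot p=U(p),\qquad\dot s=-\phi(p),\qquad\dot b=e^s,\qquad\dot b^*=0\tag{7}$$
defines an analytic flow $\Phi_t$ on the closed six-dimensional manifold $\mathcal M=M\times Y$. By (F1), it has no equilibria or periodic orbits. Distances on $M$ and $\mathcal M$ are taken in left-invariant Riemannian metrics.

**Proposition 1.** *For each $\sigma>0$, there are $\epsilon,K>0$ with the following property. Let $T\ge\sigma$, and let $\theta,\theta'\in\mathcal M$ have $M$-components satisfying $\mathrm{dist}(p',p\,\mathsf n_T)\le\epsilon/(1+T)$. Then*
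$$\mathrm{dist}(\Phi_t\theta,\Phi_t\theta')\ge\epsilon\quad\text{for some }t\in[0,K\log^{1/\rho}(2+T)].$$

The proof is in Appendix D. The component $p$ acts as a clock that cannot return, after time $T$, with an error much smaller than $1/T$. This error produces an offset in $s$, which the drift $\dot b=e^s$ passes on to $b$.

In every window of length $S$, the variable $s$ rises and then falls by an amount of order $S^\rho$. An offset injected at the peak is amplified by $e^{cS^\rho}$ both forward and backward in time. Hence no choice of the seed can cancel it.

### B. Watermark Signal

The next lemma turns separation of states into a large mismatch of a scalar output.

**Lemma 2.** *For all $\epsilon,\sigma>0$ and $\ell\in(0,2)$, there is an analytic $h:\mathcal M\to(-1,1)$ such that $\mathrm{dist}(\theta,\theta')\ge\epsilon$ implies*
$$\frac1\sigma\int_0^\sigma\big(h(\Phi_t\theta)-h(\Phi_t\theta')\big)^2dt\ge\ell.$$

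The proof is in Appendix E. Embedding $\mathcal M$ as an attractor in Euclidean space then answers P2).

**Theorem 2.** *Let $\delta,\sigma>0$ and $\ell\in(0,2)$. There are a generator with real-analytic $F$ and scalar $\xi$, and constants $K,c,a>0$, such that:*

*(i) the attractor is a closed six-dimensional manifold, and no invariant measure has a positive Lyapunov exponent;*

*(ii) $\tau_\ell(T)\le K\log^{1+\delta}(2+T)$ for all $T\ge\sigma$;*

*(iii) the bound in (ii) also holds for the solutions of $\dot\theta=F(\theta)+d(t)$ that start in $\Theta$, for every measurable $d$ with $\|d\|_\infty\le c(2+T)^{-a}$.*

The proof is in Appendix F.

*Remark 2.* A power law as in (iii) is necessary for any generator. Among $K\bar d^{-N}$ points of an orbit in $\mathcal A$, sampled at spacing $\sigma$, two lie within distance $c\bar d$. Interpolating over the last sampling interval closes the orbit with a disturbance of size at most $\bar d$. For small $\bar d$, this gives an exactly periodic watermark of period $O(\bar d^{-N})$.

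### C. Replay Attack Detection Performance

**Assumption 2.** In attack-free runs, $\|\hat x(t)\|\le R$ and $g(t)\le g_n$ for all $t$. Moreover, (3) has an incremental lower gain $\gamma^-$ from $\xi$ to $\hat y$, uniformly over the measurement signal shared by the two solutions.

Let $\bar\alpha=\alpha^-(\beta(2R,0)+\alpha(2))$, where $\beta$ and $\alpha$ are the $\delta$ISS functions of (3). If the plant has several inputs, we pad $\Lambda$ with zero rows.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\gamma^->2g_n+\frac{\bar\alpha}{2\sigma}.\tag{8}$$
*For each $\delta>0$, there are an analytic generator and constants $K,T_0$ such that detector (4) with threshold $g_n$ has no false alarms and detects every replay attack of lag $T\ge T_0$ within time $K\log^{1+\delta}T$. This holds for all seeds, recording times and admissible noises.*

The proof is in Appendix G. Under these hypotheses, Corollaries 1 and 2 show that the infimum of the achievable powers of $\log T$ equals one.

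## VI. Special Case: Three-Dimensional Chaotic Generators

For the type of generator simulated in [3], known results give more than Theorem 1. Let $N=3$, let $\operatorname{div}F<0$ on $\Theta$, and suppose that some ergodic measure has a positive Lyapunov exponent.

If this measure is not carried by an equilibrium, the flow direction contributes a zero exponent. The third exponent is then negative, because the sum of the exponents is negative. By the closing lemma for flows [7], [8], there are periodic orbits in every neighbourhood of the support.

In either case, $\Theta$ contains a seed with a periodic watermark, so $\tau_\ell(T)=\infty$ for all large $T$. The Rössler prototype-4 system used in [3] has divergence $-0.5$. The conclusion thus applies to it on any trapping region where it is chaotic in this sense.

## VII. Conclusion

This paper studied the delay that an autonomous watermark generator can guarantee for all seeds and all replay lags up to $T$. No $\mathcal C^2$ generator with a compact trapping region achieves $O(\log T)$. For each $\delta>0$, an analytic generator without chaos achieves $O(\log^{1+\delta}T)$.

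The construction is asymptotic, and we have not estimated its constants. It remains open whether a single generator achieves $\log^{1+o(1)}T$, and whether the attractor dimension can be lower than six.

## Appendix

### A. Proof of Lemma 1

*Self-similarity.* Fix $p\in M$ and $t>0$. Since $\mathsf n_u\mathsf a_w=\mathsf a_w\mathsf n_{ue^{-w}}$, for a smooth function $k$ on $M$ we may define
$$J_k(w)=e^{-w}\int_0^tk(p\,\mathsf n_u\mathsf a_w)\,du=\int_0^{te^{-w}}k(p\,\mathsf a_w\mathsf n_u)\,du.$$
The first expression gives $J_k'=J_{(X-1)k}$, and the second gives $|J_{U\psi}|\le2\|\psi\|_\infty$. By (1), $(e^{\rho w}J_\phi)'=e^{\rho w}J_{U\psi}$. Hence the limit
$$\mathcal B(p,t)=\lim_{w\to-\infty}e^{\rho w}J_\phi(w)$$
exists uniformly in $(p,t)$, is continuous, and satisfies
$$|\mathcal B(p,t)-I_p(t)|\le2\|\psi\|_\infty/\rho.\tag{A.1}$$
The two expressions for $J_\phi$ also give
$$\mathcal B(p,t+t')=\mathcal B(p,t)+\mathcal B(p\,\mathsf n_t,t'),\qquad\mathcal B(p,t)=e^{\rho w}\mathcal B(p\,\mathsf a_w,te^{-w}).\tag{A.2}$$
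Taking $w=\log t$ yields $|\mathcal B(p,t)|\le Kt^\rho$, which proves (a).

*Non-vanishing.* Suppose that $\mathcal B(\cdot,1)\equiv0$. By (A.1) and (A.2), $J_\phi$ is then bounded uniformly in $p,t,w$. Integrating $J_\chi'=(\rho-1)J_\chi+J_\phi$ over $[0,\log t]$ gives
$$\Big|\int_0^t\chi(p\,\mathsf n_u)\,du\Big|\le Kt^{1-\rho},\qquad t\ge1.\tag{A.3}$$

Let $r$ be the hyperbolic distance between $i$ and $i+u$ in the upper half-plane, so that $e^r\le(1+|u|)^2$. The mean value property of Laplace eigenfunctions [18] gives, for the invariant probability measure on $M$,
$$\frac{\int_M\chi(p\,\mathsf n_u)\chi(p)\,dp}{\int_M\chi^2\,dp}=\frac1\pi\int_0^\pi(\cosh r+\sinh r\cos\varphi)^{\rho-1}d\varphi\ge(1+|u|)^{-2(1-\rho)}.$$
The mean square of the integral in (A.3) is therefore at least $ct^{2\rho}$. This contradicts (A.3), because $\rho>\frac12$.

*Valleys.* Both $\chi$ and $X\chi$ have zero mean on $M$. Hence so do $\phi$ and $\mathcal B(\cdot,1)$. The open sets $\{\mathcal B(\cdot,1)<-c\}$ and $\{\mathcal B(\cdot,1)>c\}$ are thus nonempty for some $c>0$.

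By (F1) and compactness, there is $H_1$ such that every horocycle segment of length $H_1$ meets both sets. On any interval of length $2H_1+2$, the function $\mathcal B(p,\cdot)$ therefore drops by $c$ on some $[t_1,t_1+1]$ and later rises by $c$ on some $[t_3-1,t_3]$. Its minimum on $[t_1,t_3]$ lies at least $c$ below both endpoint values. Rescaling by (A.2) and applying (A.1) proves (b). ∎

### B. Proof of Theorem 1

*Step 1: a splitting.* The map $\Psi=\Phi_1$ is $\mathcal C^2$ near $\mathcal A$, has invertible derivative, and restricts to a homeomorphism of $\mathcal A$. Let $\mu$ be an ergodic invariant probability measure for $\Psi$ on $\mathcal A$. Let $\lambda_+$ be its smallest positive Lyapunov exponent, with $\lambda_+=\infty$ if there is none, and fix $0<\eta\le\lambda_+/3$.

Let $Q(z)$ be the projection onto the Oseledets spaces with positive exponents, along the others, and put $P=I-Q$. We use the tempered form of Oseledets' theorem [19]. It provides a set $Z$ with $\mu(Z)>0$ and a constant $K_1$ such that, for all $z\in Z$, $j\in\mathbb Z$ and $k\ge0$,
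$$\begin{aligned}\|D\Psi^k(\Psi^jz)\,P(\Psi^jz)\|&\le K_1e^{\eta|j|/2}e^{\eta k/2},\\ \|D\Psi^{-k}(\Psi^jz)\,Q(\Psi^jz)\|&\le K_1e^{\eta|j|/2}e^{-2\eta k}.\end{aligned}\tag{B.1}$$
After passing to a subset of positive measure, we may assume that $\|Q(z)-Q(z')\|\le1/(4K_1)$ on $Z$.

*Step 2: a return.* Put $\varepsilon=e^{-2\eta S}$. Some subset $Z'\subset Z$ of diameter at most $\varepsilon$ has measure at least $c\varepsilon^N$. The sets $\Psi^{-iS}Z'$ with $0\le i\le K\varepsilon^{-N}$ cannot all be disjoint. Hence there are $z,z'\in Z'$ and an integer $T$ with
$$z'=\Psi^Tz,\qquad S\le T\le KS\varepsilon^{-N}\le e^{3N\eta S},$$
where the last inequality holds for large $S$.

Set $z_k=\Psi^kz'$ for $k<0$ and $z_k=\Psi^kz$ for $0\le k\le S$. The sequence $(z_k+v_k)_{k\le S}$ is an orbit of $\Psi$ exactly when
$$v_{k+1}=A_kv_k+R_k(v_k)+e_k,\qquad k<S.\tag{B.2}$$
Here $A_k=D\Psi(z_k)$, $R_k$ is the Taylor remainder, $e_{-1}=z'-z$, and all other $e_k$ vanish.

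*Step 3: the linear equation.* Define the norms
$$|v|_1=\sup_{k\le S}e^{-\eta k}\|v_k\|,\qquad|r|_2=\sup_{k<S}e^{-\eta k+\eta|k|/2}\|r_k\|.$$
Let $A_{k,j}$ be the transition matrices of $(A_k)$. Let $P_k^-,Q_k^-$ be the projections at $\Psi^kz'$, and $P_k^+,Q_k^+$ those at $\Psi^kz$. For any vector $\zeta$, the equation $v_{k+1}=A_kv_k+r_k$ is solved on $k\le0$ and on $0\le k\le S$, respectively, by
$$v_k^-=A_{k,0}Q_0^-\zeta+\sum_{j<k}A_{k,j+1}P_{j+1}^-r_j-\sum_{k\le j<0}A_{k,j+1}Q_{j+1}^-r_j,$$
$$v_k^+=A_{k,0}P_0^+\zeta+\sum_{0\le j<k}A_{k,j+1}P_{j+1}^+r_j-\sum_{k\le j<S}A_{k,j+1}Q_{j+1}^+r_j.$$
By (B.1), each sum is bounded by a geometric series with total at most $Ke^{\eta k}|r|_2$. The terms containing $\zeta$ are at most $K_1e^{\eta k}\|\zeta\|$.

The matrix $Q_0^+-P_0^+$ is its own inverse and has norm at most $2K_1$. By the choice of $Z$, the matrix $Q_0^--P_0^+$ is therefore invertible, with inverse of norm at most $4K_1$. So the condition $v_0^-=v_0^+$ determines $\zeta$ linearly from $r$, with $\|\zeta\|\le K|r|_2$. We obtain a linear solution operator $\mathcal G$ with $|\mathcal Gr|_1\le K_2|r|_2$, where $K_2$ does not depend on $S$.

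*Step 4: the nonlinear equation.* Consider the ball $|v|_1\le2K_2|e|_2$, whose radius is $O(\varepsilon)$. On this ball, $\|v_k\|\le Ke^{-\eta S}$ for all $k\le S$. Since $\Psi$ is $\mathcal C^2$, the map $v\mapsto(R_k(v_k))_k$ has Lipschitz constant, from $|\cdot|_1$ to $|\cdot|_2$, at most
$$K\varepsilon\sup_{k\le S}e^{\eta k+\eta|k|/2}=Ke^{-\eta S/2}.$$
For large $S$, the map $v\mapsto\mathcal G(R(v)+e)$ is thus a contraction of the ball into itself. Its fixed point solves (B.2).

*Step 5: conclusion.* Put $\theta_0=z_{-T}+v_{-T}$. Its entire backward orbit lies within $Ke^{-\eta S}$ of $\mathcal A$, and hence in $\Theta$. Therefore $\theta_0\in\mathcal A$. For $0\le k<S\le T$,
$$\Psi^k\theta_0=\Psi^kz+v_{k-T},\qquad\Psi^{k+T}\theta_0=\Psi^kz+v_k.$$
This proves (6) at these integer times. Lipschitz continuity of $\Phi_t$ for $t\in[0,1]$ extends it to all of $[0,S]$.

For large $S$, (6) gives $\tau_\ell(e^{3N\eta S})\ge S$. As $\tau_\ell$ is nondecreasing, $\liminf_{T\to\infty}\tau_\ell(T)/\log T\ge1/(3N\eta)$. Now let $\eta\to0$. ∎

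### C. Proof of Corollary 1

Take $\eta$ small enough for Theorem 1 and such that $1/(3N\eta)>2K_0$. Apply the theorem with $S=\lfloor\log T_*/(3N\eta)\rfloor$. Let $(x,u,y)$ be the noise-free, attack-free run with seed $\theta_0$. In this run $\hat x=x$, and Assumption 1 bounds $x$ uniformly in the seed.

By (6) and the $\delta$ISS property of the nominal loop,
$$\|x(t+T)-x(t)\|\le\beta(K,t)+\alpha(Ke^{-\eta S}),\qquad t\in[0,S].$$
Given $\varepsilon>0$, there is thus $t_0>0$, independent of $S$, such that $\|y(t+T)-y(t)\|\le\varepsilon$ on $[t_0,S]$ for all large $S$.

Let the adversary record from $t_0$ with lag $T$. On $[0,T+S]$, the received signal $y^a$ differs from $y$ by at most $\varepsilon$. Since (3) is $\delta$ISS, the command $u^c$ computed from $y^a$ satisfies $\|u^c-u\|\le K\alpha(\varepsilon)$ on this interval. Define
$$\omega=B(u-u^c),\qquad\nu=y^a-y+D(u-u^c).$$
These noises are admissible if $\varepsilon$ is small. With them, the attack-free loop has plant state $x$, command $u^c$ and measurement exactly $y^a$ on $[0,T+S]$.

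A sound detector is therefore silent up to time $T+S$. The replay began at $T+t_0$, and $T\geq S-t_0\ge K_0\log T_*$ for large $T_*$. ∎

### D. Proof of Proposition 1

Let $\epsilon$ be small compared with $\sigma$, the constant in (F2) and the injectivity radius of $\mathcal M$. Suppose that the two trajectories stay within $\epsilon$ of each other on $[0,S]$. They then have lifts to the covering groups that also stay within $\epsilon$. We show that $S\le K\log^{1/\rho}(2+T)$, and may assume that $S$ exceeds any fixed constant.

*Step 1: the clock error is at least $c/T$.* Write
$$p'=p\,\mathsf m\,\mathsf n_{\tau_0},\qquad\mathsf m=\begin{bmatrix}m_1&0\\m_2&1/m_1\end{bmatrix},$$
where $m_1-1$, $m_2$ and $\tau_0$ are $O(\epsilon)$. By hypothesis, also $p'=p\,\mathsf n_T\mathsf e$ with $\|\mathsf e-I\|=O(\epsilon/(1+T))$. Hence the matrix
$$\mathsf n_T\,\mathsf e\,\mathsf n_{-\tau_0}\mathsf m^{-1}=\mathsf n_{T-\tau_0}\mathsf m^{-1}+O(\epsilon)$$
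is conjugate to an element of $\Gamma$. Its upper right entry is $m_1(T-\tau_0)+O(\epsilon)\ne0$, so it is not the identity. Its trace is $2-m_2(T-\tau_0)+O(\epsilon)$. By (F2),
$$|m_2|\ge c/T.\tag{D.1}$$
Replace $\theta'$ by $\Phi_{-\tau_0}\theta'$. Then $p'=p\,\mathsf m$, and the trajectories remain within $O(\epsilon)$ on $[0,S]$.

*Step 2: synchronizing the clocks.* The upper right entry of $\mathsf n_{-t}\mathsf m\,\mathsf n_t$ equals $(m_1-1/m_1)t-m_2t^2$, and it is $O(\epsilon)$ on $[0,S]$. Evaluating it at $S/2$ and $S$ gives $m_1-1=O(\epsilon/S)$ and $m_2=O(\epsilon/S^2)$.

On $[0,S]$, define $w(t)$, $v(t)$ and $\hat t(t)$ by
$$e^{w/2}=m_1-m_2t,\qquad v=m_2e^{w/2},\qquad\hat t=\frac t{m_1(m_1-m_2t)}.$$
Direct computation gives
$$\mathsf m\,\mathsf n_{\hat t}=\mathsf n_t\mathsf a_w\bar{\mathsf n}_v,\qquad d\hat t/dt=e^{-w}.$$
Let $W=\max_{[0,S]}|w|$. Then $W=O(\epsilon/S)$, so $\hat t-t=O(\epsilon)$. The function $w$ is monotone and $|\dot w|$ is comparable to $|m_2|$. Thus $W\ge c|m_2|S$, and with (D.1),
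$$|\dot w|+|v|\le KW/S,\qquad W\ge c/T.\tag{D.2}$$

Denote the coordinates of the second trajectory by primes, and put
$$q(t)=s'(\hat t)-s(t),\qquad r(t)=e^{-s(t)}\big(b'(\hat t)-b(t)\big).$$
These are coordinates of the relative position of the two lifted $Y$-components. Hence both are $O(\epsilon)$ on $[0,S]$.

*Step 3: the offset $q$ keeps one sign on a long interval.* Write $p_t=p\,\mathsf n_t$ and $I=I_p$. By (7), Taylor's formula, (1) and (D.2),
$$\begin{aligned}\dot q&=\phi(p_t)-e^{-w}\phi(p_t\mathsf a_w\bar{\mathsf n}_v)\\&=-w\,((X-1)\phi)(p_t)+O(w^2+|v|)\\&=\rho\,w\,\dot I-w\,\tfrac d{dt}\psi(p_t)+O(W/S).\end{aligned}$$
Integrate the first two terms by parts, using (D.2) and Lemma 1(a). For all $t,t_*\in[0,S]$, this gives
$$q(t)-q(t_*)=\rho\,w(t)\big(I(t)-I(t_*)\big)+O\Big(\frac{W|t-t_*|^{1+\rho}}S+W\Big).\tag{D.3}$$

By (D.2), for every small $c_1>0$ there is a subinterval of $[0,S]$ of length $H=c_1S$ on which $|w|\ge W/2$. By Lemma 1(b), it contains two times at which the values of $I$ differ by at least $cH^\rho$. By (D.3), the values of $q$ at these times differ by at least
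$$WH^\rho(\rho c/2-Kc_1)-KW.$$
Fix $c_1$ so that the bracket is positive. For large $S$, it follows that $|q(t_*)|\ge2c_2WS^\rho$ at some time $t_*$, with a constant $c_2>0$.

By (D.3) and Lemma 1(a), we also have $|q(t)-q(t_*)|\le KW(|t-t_*|^\rho+1)$. So there is an interval $\mathcal J\subset[0,S]$ of length $c_3S$, with a constant $c_3>0$, on which $|q|\ge c_2WS^\rho\ge2W$.

On $\mathcal J$, the function $q-w$ has constant sign and $W\le|q-w|\le1$. Hence $e^{q-w}-1$ has constant sign there, and modulus at least $W/2$.

*Step 4: amplification.* By (7),
$$\frac d{dt}(e^sr)=e^s(e^{q-w}-1).\tag{D.4}$$
Since $s=s(0)-I$, Lemma 1(b) provides $t_1<t_2<t_3$ in $\mathcal J$ with
$$s(t_2)\ge\max\{s(t_1),s(t_3)\}+c_4S^\rho.$$
As $\dot s$ is bounded and $S$ is large, $t_3-t_2\ge1$ and $\int_{t_1}^{t_3}e^s\,dt\ge ce^{s(t_2)}$. Integrating (D.4) over $[t_1,t_3]$ and using $|r|\le1$, we obtain
$$cWe^{s(t_2)}\le e^{s(t_1)}+e^{s(t_3)}\le2e^{s(t_2)-c_4S^\rho}.$$
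Together with $W\ge c/T$, this gives $e^{c_4S^\rho}\le KT$, as required. ∎

### E. Proof of Lemma 2

A closed analytic manifold embeds analytically in some Euclidean space [21]. Fix such an embedding of $\mathcal M$. We first find a polynomial $h_0$ such that
$$t\mapsto j\,h_0(\Phi_t\theta)+k\,h_0(\Phi_t\theta')\tag{E.1}$$
is nonconstant for all $\theta\ne\theta'$ and all $(j,k)\in\mathbb Z^2\setminus\{0\}$. The argument is a dimension count as in [20].

Let $\mathcal P$ be the space of polynomials of degree at most $27$. It interpolates arbitrary values at any $28$ distinct points. Evaluating (E.1) at $t=1,\dots,14$ gives $14$ linear functionals on $\mathcal P$, and they are independent:

- If $\theta'$ is not of the form $\Phi_n\theta$ with $n\in\mathbb Z$, then the $28$ points involved are distinct, since the flow has no periodic orbits.
- If $\theta'=\Phi_n\theta$ with an integer $n\ne0$, identify evaluation at $\Phi_t\theta$ with the monomial $z^t$. The functionals become $z^t(j+kz^n)$, which are independent.

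Consider the set of triples $(h_0,\theta,\theta')$ with $\theta\ne\theta'$ for which these $14$ values coincide. By independence, it is a submanifold of dimension $\dim\mathcal P+12-13$. Its projection to $\mathcal P$ therefore has measure zero. Taking the countable union over $(j,k)$ shows that almost every $h_0$ has the required property.

Next, choose a real trigonometric polynomial $\Pi$ with zero mean, $|\Pi|<1$ and mean square $\overline{\Pi^2}>\ell/2$. A slightly scaled Fejér mean of a square wave will do. Put $h=\Pi(\lambda h_0)$ with $\lambda>0$. The integrand in Lemma 2 equals $2\overline{\Pi^2}$ plus a fixed finite linear combination of terms $e^{i\lambda\varphi(t)}$, with phases $\varphi$ of the form (E.1).

Each phase is analytic and nonconstant, so $\dot\varphi$ has finitely many zeros in $[0,\sigma]$. Remove intervals of arbitrarily small total length around these zeros. On the remainder, $|\dot\varphi|$ is bounded away from zero, also for all nearby pairs $(\theta,\theta')$. Integration by parts bounds the integral over the remainder by $O(1/\lambda)$.

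The pairs at distance at least $\epsilon$ form a compact set. Hence all the oscillatory integrals tend to zero uniformly on this set as $\lambda\to\infty$. A sufficiently large $\lambda$ proves the lemma. ∎

### F. Proof of Theorem 2

Choose the surface so that $1/\rho\le1+\delta$, and fix $\ell'\in(\ell,2)$. Take $\epsilon$ from Proposition 1, and take $h$ from Lemma 2 at level $\ell'$.

*Realization in the form (5).* Embed $\mathcal M$ analytically in $\mathbb R^N$ with $h$ as the last coordinate, and let $\Lambda$ select that coordinate. Let $\Theta$ be the closed tubular neighbourhood of radius $r_0$, and let $\pi$ be the nearest-point projection onto $\mathcal M$.

For small $r_0$, the map $\pi$ is analytic near $\Theta$, and $D\pi(\theta)$ is invertible on the tangent space $T_{\pi\theta}\mathcal M$. We also require $\max|h|+r_0\le1$ and $4r_0\le\sqrt{\ell'}-\sqrt\ell$. With $F_0$ the vector field (7), set
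$$F(\theta)=\big(D\pi(\theta)|_{T_{\pi\theta}\mathcal M}\big)^{-1}F_0(\pi\theta)-(\theta-\pi\theta).$$
The first term lies in $T_{\pi\theta}\mathcal M$. The second is normal to that space and lies in $\ker D\pi(\theta)$. Hence $\pi\theta(t)$ solves (7), and $\|\theta-\pi\theta\|$ decays exactly as $e^{-t}$.

This defines a generator with attractor $\mathcal M$ and $|\xi-h(\pi\theta)|\le r_0$. The set $\Theta$ remains forward invariant under disturbances with $\|d\|_\infty<r_0$.

*Proof of (i).* In left-invariant frames, variations of $p$ evolve by conjugation with $\mathsf n_t$, so they grow as $O((1+t)^2)$. Variations $\Delta s$ then grow as $O((1+t)^3)$. The remaining components $r=e^{-s}\Delta b$ and $r^*=e^s\Delta b^*$ satisfy
$$\dot r=\phi r+\Delta s,\qquad\dot r^*=-\phi r^*.$$
By Lemma 1(a), the flow on $\mathcal M$ satisfies
$$\|D\Phi_t\|\le Ke^{Kt^\rho},\qquad t\geq0.\tag{F.1}$$
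Since $\rho<1$, no tangential exponent is positive. The normal exponents equal $-1$.

*Proof of (ii) and (iii).* Part (ii) is the case $d=0$ of (iii). The projected solution $\bar\theta=\pi\theta$ solves (7) with a disturbance of size at most $K\|d\|_\infty$. Estimating the length of the curve $u\mapsto\Phi_{t-u}\bar\theta(t_0+u)$ by (F.1) gives
$$\mathrm{dist}\big(\bar\theta(t_0+t),\Phi_t\bar\theta(t_0)\big)\le K\|d\|_\infty\,te^{Kt^\rho}.\tag{F.2}$$
For the $M$-component alone, the same argument gives the bound $K\|d\|_\infty(1+t)^3$.

Let $T'\in[\sigma,T]$, and put $\theta_1=\bar\theta(0)$ and $\theta_2=\bar\theta(T')$. If $a\ge4$ and $c$ is small, the last bound shows that Proposition 1 applies to $\theta_1,\theta_2$ with lag $T'$. It yields a time $t_*\le K\log^{1/\rho}(2+T)$ with $\mathrm{dist}(\Phi_{t_*}\theta_1,\Phi_{t_*}\theta_2)\ge\epsilon$.

For $t\le t_*+\sigma$, the factor $te^{Kt^\rho}$ in (F.2) is at most a fixed power of $2+T$. We can therefore choose $a$ and $c$ so that, for all such $t$,
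$$|\xi(t)-h(\Phi_t\theta_1)|\le2r_0,\qquad|\xi(t+T')-h(\Phi_t\theta_2)|\le2r_0.$$
Lemma 2 and the triangle inequality now give $\sqrt{E(t_*,T')}\ge\sqrt{\ell'}-4r_0\ge\sqrt\ell$. ∎

### G. Proof of Corollary 2

By (8), there is $\ell\in(0,2)$ with $\gamma^-\ell>4g_n+\bar\alpha/\sigma$. Take the generator of Theorem 2 for this level, and choose $T_0\geq2$ so that the bound in (ii) is smaller than $T$ for all $T\ge T_0$. Assumption 2 excludes false alarms.

The rest follows the argument of [3, Thm. 1]. During the replay, $\hat x(t)$ and $\hat x(t-T)$ solve (3) with the same measurement signal, and with watermarks $\xi(t)$ and $\xi(t-T)$. By $\delta$ISS, their distance is at most $\beta(2R,0)+\alpha(2)$. The current innovation $e^a$ and the recorded innovation $e^r$ satisfy $e^a-e^r=\hat y(t-T)-\hat y(t)$.

Apply Theorem 2 with seed $\theta(t_0)$. Within time $K\log^{1+\delta}T$ of the start of the replay, some window $[t-\sigma,t]$ inside the replay has mismatch at least $\ell$. We use the inequality $\|e^a\|^2\ge\frac12\|e^a-e^r\|^2-\|e^r\|^2$, whose factor $\frac12$ is needed but absent from the corresponding step in [3]. With Assumption 2, it gives
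$$g(t)\ge\frac12\Big(\gamma^-\ell-\frac{\bar\alpha}\sigma\Big)-g_n>g_n,$$
so the detector raises an alarm. ∎
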